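\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,mdframed,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\paragraph}[1]{\vspace{5pt}\noindent\textbf{#1}}
\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\tv}{\tilde v}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\negl}{\mathsf{negl}}
\newcommand{\view}{\mathsf{view}}
\newcommand{\Enc}{\mathsf{Enc}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\cen}{\mathsf{cen}}
\newcommand{\err}{\mathsf{err}}
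\newcommand{\cell}{\mathsf{cell}}
\newcommand{\Inv}{\mathsf{Inv}}

\title{Succinct Private Aggregation Beyond the Local Model\\ Is Equivalent to One-Way Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A server wants the mean of $n$ vectors in $[-1,1]^d$. Each vector has at most $k\ll d$ non-zero coordinates and belongs to a client who sends one message. Under local differential privacy the optimal error is about $1/\sqrt n$, and short messages attain it. If a trusted setup first distributes correlated randomness, as in secure aggregation, the error drops to about $1/n$. However, the known statistically private ways of doing this use messages whose length is polynomial in $n$ or $d$.

We prove that such lengths are necessary for every setup. For constant $\eps$, any differentially private mechanism with $b$-bit messages, $k\le b\ll d$, has error $\Omega(k/(b\sqrt n))$. If a constant fraction of the clients may collude with the server, the error is $\Omega(\sqrt{k/(bn)})$, which we match up to logarithmic factors. Under computational differential privacy, one-way functions give error $\tO(1/n)$ with $\tO(k\lambda)$ bits, where $\lambda$ is the security parameter. Conversely, any efficient computationally private mechanism that beats the first lower bound yields a one-way function. For non-interactive mechanisms with setup, this answers a question of Zhou, Wang, Chan, Fanti and Shi.
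\end{abstract}

\section{Introduction}

Many tasks in federated analytics reduce to averaging sparse vectors. Client $i\in[n]$ holds $v_i\in[-1,1]^d$ with at most $k$ non-zero coordinates, for instance its ratings of a few items in a very large catalog. The server wants to approximate $\bar v=\frac1n\sum_i v_i$ in $L_\infty$ norm, and everything it sees must be differentially private~\cite{DMNS}. \emph{Event-level} privacy protects one coordinate of one client, and \emph{user-level} privacy protects a whole vector. Since both $d$ and $n$ are large, messages should be \emph{succinct}, meaning not much longer than $k$ words.

Zhou, Wang, Chan, Fanti and Shi~\cite{ZWCFS} gave succinct mechanisms with nearly optimal error under local differential privacy (LDP). For constant $\eps$ their event-level error is $\tO(1/\sqrt n)$, whereas a trusted curator achieves $\tO(1/n)$.

\paragraph{Correlated randomness.}
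The usual way to close this gap with one untrusted server is to prepare correlated keys, masks or noise before the inputs are known. Each client then sends one input-dependent message~\cite{SCRCS,Bonawitz,Vithana,Pathegama}. A mask destroys sparsity, so the message is as long as the vector being summed. Sketching shortens that vector, but curator-level accuracy still takes about $n$ bits per client, even for $k=1$~\cite{COCB}.

Zhou et al.\ asked whether computational differential privacy (CDP) can improve on the accuracy of LDP while keeping messages succinct. The protocols they point to combine two resources, a setup and a hardness assumption. For dense sums the setup alone is enough, since one-time pads implement secure summation. This leads to a sharper question.
\begin{itemize}
\item[] \emph{Can any setup give succinct messages and error far below $1/\sqrt n$, and is computational hardness needed to do so?}
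\end{itemize}

\subsection{Our Contributions and Results}

We show that, given a setup, one-way functions are both sufficient and necessary. The main contribution is the lower bound, Theorem~\ref{thm:lb}.

In our model, a setup gives arbitrarily correlated, input-independent strings of any length to the server and the clients. Each client then sends $b$ bits. A mechanism is \emph{$t$-robust} if it remains private when $t$ clients give their strings to the server. It is \emph{$(\alpha,\beta)$-accurate} if, on every input, its $L_\infty$ error exceeds $\alpha$ with probability at most $\beta$. The notation $\tO$ hides factors polylogarithmic in $n,d,\lambda,1/\delta,1/\beta$.

\paragraph{Upper bounds.}
Both constructions take $0<\eps\le1$ and $0<\delta,\beta\le 1/2$.

\begin{theorem}[Computational privacy]\label{thm:cdp}
Assume that one-way functions exist, and let $n,k,1/\eps$ and $\log\frac{d}{\beta\delta}$ be at most polynomial in $\lambda$. There is an efficient $(n-1)$-robust $(\eps,\delta)$-event-level-CDP mechanism with messages of $O(k\lambda\log\lambda\log\frac d\beta)$ bits that is $(\alpha,\beta+\negl(\lambda))$-accurate for
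\[
\alpha=O\Big(\frac{\sqrt{\log(d/\beta)\log(1/\delta)}}{\eps n}\Big).
\]
The same holds for user-level CDP with $\sqrt k\,\alpha$ in place of $\alpha$.
\end{theorem}

\begin{theorem}[Statistical privacy]\label{thm:sdp}
Let $\eps$ be constant. There is $b_0=\tO(1)$ such that, whenever $b_0\le b\le nk$, some $(n-1)$-robust $(\eps,\delta)$-event-level-DP mechanism with $b$-bit messages is $(\tO(\sqrt{k/(bn)}),\beta)$-accurate. If $n\ge bk^3$, the same holds for user-level DP.
\end{theorem}

\paragraph{Lower bound for every setup.}
The next theorem places no restriction on the setup, the encoders or the decoder. It assumes only event-level privacy, so it covers user-level privacy too.

\begin{theorem}[Main theorem]\label{thm:lb}
For every $\eps>0$ there are constants $A,c,\beta_0>0$ with the following property. Let $b\ge k$, $d\ge Ab$, $\delta\le1/\log d$ and $0\le t<n$. If a $t$-robust $(\eps,\delta)$-event-level-DP mechanism with $b$-bit messages is $(\alpha,\beta_0)$-accurate, then
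\[
\alpha\ \ge\ c\cdot\max\Big\{\frac{k}{b\sqrt n},\ \frac1n\sqrt{\frac{(t+1)k}{b}}\Big\}.
\]
\end{theorem}

By Markov's inequality, the same bound holds for the expected error, with a smaller $c$. With messages of $k\cdot n^{o(1)}$ bits the error is at least $n^{-1/2-o(1)}$, even if no client colludes. No setup therefore improves the exponent of LDP. Over a large universe, error $\tO(1/n)$ requires $\widetilde\Omega(k\sqrt n)$ bits without collusion and $\widetilde\Omega(kn)$ bits when $t=\Omega(n)$. Without privacy, $O(k\log(dn))$ bits would do. For $t=\Omega(n)$, Theorems~\ref{thm:sdp} and~\ref{thm:lb} match up to logarithmic factors. Table~\ref{tab:comp} summarizes the bounds.

\begin{table}[t]
\centering\small
\caption{Event-level privacy with constant $\eps$ and a large universe.}\label{tab:comp}
\vspace{1ex}
\begin{tabular}{lllll}
\toprule
 & \textbf{Setup} & \textbf{Privacy} & \textbf{Bits} & \textbf{$L_\infty$ error}\\ \midrule
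Zhou et al.~\cite{ZWCFS} & none & statistical & $\tO(k+\lambda)$ & $\tO(1/\sqrt n)$\\
Chen et al.~\cite{COCB}, $k=1$ & secure sum & statistical & $\tO(n)$ & $\tO(1/n)$\\
Theorem~\ref{thm:cdp} & trusted & computational, any $t$ & $\tO(k\lambda)$ & $\tO(1/n)$\\
Theorem~\ref{thm:sdp} & trusted & statistical, any $t$ & $b$ & $\tO(\sqrt{k/(bn)})$\\ \midrule
Bassily and Smith~\cite{BS} & none & statistical & any & $\Omega(1/\sqrt n)$\\
Theorem~\ref{thm:lb} & arbitrary & statistical, $t=0$ & $b$ & $\Omega(k/(b\sqrt n))$\\
Theorem~\ref{thm:lb} & arbitrary & statistical, $t=\Omega(n)$ & $b$ & $\Omega(\sqrt{k/(bn)})$\\ \bottomrule
\end{tabular}
\end{table}

\paragraph{One-way functions are necessary.}
The lower bound uses privacy only through mutual information. This lets us carry it over to the computational setting.

\begin{theorem}[Necessity]\label{thm:owf}
For every $\eps>0$ there are constants $A,c,\beta_0>0$ with the following property. Suppose an efficient $0$-robust $(\eps,\delta)$-event-level-CDP mechanism has $b$-bit messages. Suppose also that, for all large $\lambda$, we have $b\ge k$, $d\ge Ab$, $\delta\le k/(Ab)$, and the mechanism is $(ck/(b\sqrt n),\beta_0)$-accurate. Then one-way functions exist.
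\end{theorem}

Theorems~\ref{thm:cdp} and~\ref{thm:owf} give an equivalence over a wide range of parameters. Here is one instance.

\begin{corollary}
Let $k=1$ and $d=n=\lambda^{10}$. One-way functions exist if and only if some efficient $(1,n^{-2})$-CDP mechanism with setup sends $n^{0.2}$ bits per client and is $(n^{-0.9},1/n)$-accurate for all large $\lambda$.
\end{corollary}

\paragraph{Scope.}
Theorem~\ref{thm:lb} applies to every one-round protocol built from ideal secure sums over public groups of clients, however the groups overlap (Remark~\ref{rem:secagg}). We do not treat interactive protocols. For $t=0$, a factor of about $\sqrt{b/k}$ remains between our statistical upper and lower bounds. Our mechanisms are feasibility results: they need a fresh trusted setup for each execution, and their running times are large polynomials.

\section{Technical Roadmap}

This section is informal. Complete proofs appear in Sections~\ref{sec:upper} and~\ref{sec:lower} and the appendices.

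\subsection{Warmup: Short Messages from a Long Setup}

Hashing reduces the universe to polynomial size. The task is then to let a client add a symbol $a$, from a polynomial-size alphabet, to a hidden histogram.

We use the balls-and-bins idea behind the programmable point functions of Boyle, Gilboa, Ishai and Kolobov~\cite{BGIK}. A pseudorandom key describes a long list of random symbols. The setup gives the server a noisy total of all the lists. The client then opens its entire list except for one occurrence of $a$, which takes only a short punctured key. When the server subtracts what was opened, the noisy histogram remains. One missing occurrence among many is detectable with inverse-polynomial advantage, but this leakage is multiplicative and fits within the privacy budget.

Without pseudorandomness, each client instead compresses its vector into about $b$ signed bins, as in~\cite{ZWCFS}, and masks the bins. Each client contributes variance about $k/b$ per coordinate, so the error of the sum is about $\sqrt{nk/b}$.

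\subsection{Our Lower Bound}

Take $k=1$, let the items be uniform in a universe of size $d=\Theta(b)$, and write $X_i$ for the indicator vector of client $i$'s item. Suppose the server estimates each count to within $\tau$.

\paragraph{Strawman: follow a single client.}
Suppose the server learned the exact histogram and nothing else. With the other messages fixed, client $i$ could be holding any item that appears. Some message of client $i$ must then replace that item by any other. By iterating, its message alone can steer the output to every histogram, so it must be long.

This argument fails for us in two ways. Differential privacy lets each step leak a constant amount, and the leakage accumulates. Also, an error of $\tau\gg1$ hides the contribution of one client. Changing $\tau$ clients together would be visible, but privacy says almost nothing about so large a group.

\paragraph{Step 1: average the error away.}
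Give $u$ clients two independent inputs each, encoded with the same setup. Their messages can be combined in $2^u$ ways, so the decoder's error becomes a vector-valued function on a hypercube. It has squared norm about $\tau^2d$. Its typical degree-one Fourier coefficient therefore has squared norm at most $\tau^2d/u$.

Suppose this is much less than $1$. Averaging over the other $u-1$ clients gives a new decoder $\varphi$ with $\varphi(M_i)\approx\psi+X_i$, where $M_i$ is client $i$'s message and the offset $\psi$ is independent of $X_i$. The original decoder may fail with constant probability, so we actually use a robust center in the style of Huber~\cite{Huber} instead of an average.

\paragraph{Step 2: a private offset has high entropy.}
If $\psi+X_i$ reveals $O(1)$ bits about $X_i$, then adding $m$ independent items to $\psi$ reveals $O(m)$ bits about them. This is the entropic sumset argument of Kaimanovich and Vershik~\cite{KV} (see also~\cite{Madiman}). The sum of $m$ items has entropy about $m\log(d/m)$. Taking $m$ to be a small fraction of $d$ forces $\psi$ to have entropy $\Omega(d)$. But $\varphi(M_i)$ takes only $2^b$ values, which is a contradiction when $d$ is a large multiple of $b$. Gaussian smoothing makes this argument tolerate the approximation in Step~1. We conclude that $\tau^2=\Omega(u/b)$.

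\paragraph{Step 3: pay for the second messages.}
Step~2 needs $X_i$ to stay private from someone who sees the second messages of $u-1$ other clients. Robustness gives this for $u=t+1$. Without robustness, the second messages may expose some clients completely. However, they contain only $ub$ bits in total. For $u\approx n/b$, they reveal $O(1)$ bits about an average client, and that is all Step~2 requires.

\subsection{Additional Related Work}

\paragraph{Communication of secure aggregation.}
The closest lower bound is due to Chen, \"Ozg\"ur, Cormode and Bharadwaj~\cite{COCB}. For $k=1$, they show that count error $\tau$ requires $\widetilde\Omega(n/\tau)$ bits per client when the messages reveal \emph{nothing} beyond the histogram. Differential privacy does not imply that condition, and Theorem~\ref{thm:sdp} shows that $\tO(n/\tau^2)$ bits suffice without it. Gasc\'on, Kairouz, Sun and Suresh~\cite{GKSS} prove lower bounds when messages are summed within disjoint batches. Those bounds do not involve privacy, and they fall to $\tO(k)$ for batches of one client. We know of no earlier polynomial lower bound for sparse aggregation with arbitrary setup that assumes only differential privacy. Sketches that combine a shared hash with fresh signs, as ours does in Theorem~\ref{thm:sdp}, appear in~\cite{WZKB,GKSS}.

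\paragraph{Other trust models.}
Succinct messages and nearly curator-level error are possible with a shuffler~\cite{GGKPV}, or with two non-colluding servers and cryptography~\cite{Poplar}. Theorem~\ref{thm:lb} shows that no statistically private use of a setup can match these results with one server and one round.

\paragraph{Computational differential privacy.}
CDP was formalized by Mironov et al.~\cite{MPRV}. For two-party inner products it is provably stronger than statistical privacy~\cite{MMPRTV}, and achieving that advantage implies key agreement~\cite{HMST}. Succinct two-party distributed point functions imply one-way functions~\cite{GI}; Theorem~\ref{thm:owf} reaches the same conclusion without exact correctness, additive decoding or negligible leakage. For $t=0$, a version of Theorem~\ref{thm:cdp} also follows from garbled circuits in the model of Feige, Kilian and Naor~\cite{FKN}.

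\section{Preliminaries and Definitions}

Logarithms are natural unless marked otherwise, and $\|\cdot\|$ is the Euclidean norm. Appendix~\ref{app:prelim} states the standard facts that we use.

\subsection{Background on Differential Privacy}

Random variables $Y,Y'$ are \emph{$(\eps,\delta)$-close} if $\Pr[Y\in S]\le e^\eps\Pr[Y'\in S]+\delta$ for every event $S$, and likewise with $Y,Y'$ exchanged. Two input configurations $\bv=(v_1,\dots,v_n)$ and $\bv'$ of $k$-sparse vectors are \emph{user-level neighbors at $i$} if they agree outside client $i$. They are \emph{event-level neighbors at $i$} if, in addition, $v_i$ and $v_i'$ differ in at most one coordinate.

\subsection{Sparse Vector Mean Estimation with Setup}

\begin{definition}[Mechanism with setup]
The setup samples $(R_0,R_1,\dots,R_n)$ from an arbitrary joint distribution that does not depend on the inputs. These strings include all private coins. Client $i$ sends $M_i=\Enc_i(v_i,R_i)\in\{0,1\}^b$. The server computes its estimate $\hat v$ from $(R_0,M_1,\dots,M_n)$. For $T\subseteq[n]$, let
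\[
\view_T(\bv)=(R_0,(R_j)_{j\in T},M_1,\dots,M_n).
\]
\end{definition}

\begin{definition}[Robust DP]
A mechanism is $t$-robust $(\eps,\delta)$-event-level-DP if $\view_T(\bv)$ and $\view_T(\bv')$ are $(\eps,\delta)$-close whenever $|T|\le t$ and $\bv,\bv'$ are event-level neighbors at some $i\notin T$. User-level DP is defined in the same way.
\end{definition}

In the computational setting, all parameters are efficiently computable functions of $\lambda$. A mechanism is \emph{efficient} if $n,k,b,\log d$ are at most polynomial in $\lambda$, and the setup, the encoders and the computation of each coordinate $\hat v_x$ take polynomial time. Adversaries, including those against one-way functions, are polynomial-size circuits.

\begin{definition}[Robust CDP, following~\cite{MPRV}]
A mechanism is $t$-robust $(\eps,\delta)$-CDP if for every polynomial size bound there is a negligible function $\negl$ such that
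\[
\Pr[\cA(\view_T(\bv))=1]\le e^\eps\Pr[\cA(\view_T(\bv'))=1]+\delta+\negl(\lambda)
\]
for all circuits $\cA$ within that bound and all $T,\bv,\bv'$ as above.
\end{definition}

\begin{remark}[Secure aggregation is a special case]\label{rem:secagg}
Suppose each client submits $b$ bits in total to several ideal modular sums, over public groups chosen independently of the inputs. For each sum, let the setup give the members uniform masks that add to zero. Given what the members of $T$ know, the masked values of the other members are uniform subject to their sum. The resulting view can thus be simulated from the ideal one, and it inherits the ideal protocol's privacy, accuracy and message length.
\end{remark}

\section{Sparse Vector Mean Estimation}\label{sec:upper}

This section proves Theorems~\ref{thm:cdp} and~\ref{thm:sdp}. Let $k_*=1$ for event-level privacy and $k_*=k$ for user-level privacy. Put
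\[
r=\lceil8\log(d/\beta)\rceil,\qquad \sigma_0=4\sqrt{\log(4/\delta)}/\eps .
\]

\subsection{Algorithms}

\paragraph{The common sketch.}
The setup publishes independent hash functions $h_1,\dots,h_r:[d]\to[D]$, each with pairwise collision probability at most $1/D$. For $\ell\in[r]$, client $i$ forms a $k$-sparse vector $\tv_{i\ell}\in\{-n,\dots,n\}^D$. To compute entry $y$, it clips $\sum_{x:h_\ell(x)=y}v_{i,x}$ to $[-1,1]$, multiplies by $n$, and rounds toward zero.

The setup also samples secret vectors $\nu_\ell\in\Z^D$ whose entries are independent $\mathcal N(0,\sigma^2)$ variables rounded to the nearest integer. In both algorithms the server obtains an approximation $z_\ell$ of $\sum_i\tv_{i\ell}$ and answers
\[
\hat v_x=\operatorname{median}_{\ell\in[r]}\ z_\ell[h_\ell(x)]/n^2 .
\]

\paragraph{Computational mechanism.}
Let $D$ be the least power of two with $D\ge nk$, and let $\sigma=2n\sigma_0\sqrt{k_*r}$. Let $\Gamma$ be the set $[D]\times\{-n,\dots,n\}$, padded so that its size is a power of two. Define $\val:\Gamma\to\Z^D$ by $\val(y,a)=a\,e_y$, where $e_y$ is a standard basis vector, and let $\val$ vanish on padding symbols. Put $\zeta=\eps/(4rk)$, and let $N$ be the least power of two with $N\ge\lambda|\Gamma|/\zeta^2$. We use a puncturable pseudorandom function $F_K:[N]\to\Gamma$ (Fact~\ref{fact:prf}).

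\begin{mdframed}
\textbf{Algorithm 1: computational privacy.}

\emph{Setup.} Give client $i$ independent keys $K_{i\ell j}$ for $\ell\in[r]$ and $j\in[k]$. Give the server
$o_\ell=\nu_\ell+\sum_{i,j}\sum_{p\in[N]}\val(F_{K_{i\ell j}}(p))$ for each $\ell$.

\emph{Client $i$.} Write $\tv_{i\ell}=\sum_{j\in[k]}\val(a_{i\ell j})$. For each $\ell,j$, choose $p_{i\ell j}$ uniformly from $F_{K_{i\ell j}}^{-1}(a_{i\ell j})$. Send this point and the key punctured at it, or send $\bot$ if there is no preimage. Call this part of the message a \emph{cell}.

\emph{Server.} Compute $z_\ell=o_\ell-\sum_{i,j}\sum_{p\ne p_{i\ell j}}\val(F_{K_{i\ell j}}(p))$.
\end{mdframed}

Since $N$ is polynomial in $\lambda$, the mechanism is efficient, and a message consists of $rk$ cells of $O(\lambda\log\lambda)$ bits. The noise is sampled to within negligible statistical distance. If no cell is $\bot$, then $z_\ell=\sum_i\tv_{i\ell}+\nu_\ell$.

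\paragraph{Statistical mechanism.}
Let $s=2k_*\sigma_0\sqrt r$, let $P$ be the least power of two above $20n^2ks$, and let $b_0=r\log_2P$. For $b\ge b_0$, set
\[
w=\lfloor b/b_0\rfloor,\quad Q=nk/w,\quad g=\lceil(Q/s)^{2/3}\rceil,\quad D=wg,\quad \sigma=ns\sqrt g .
\]
A \emph{binning matrix} $B\in\{-1,0,1\}^{w\times D}$ is sampled by splitting $[D]$ uniformly into $w$ classes of size $g$. Each row has independent uniform signs on one class and zeros elsewhere.

\begin{mdframed}
\textbf{Algorithm 2: statistical privacy.} All arithmetic is modulo $P$.

\emph{Setup.} Publish independent binning matrices $B_{i\ell}$. Give client $i$ independent uniform masks $\pi_{i\ell}\in\Z_P^w$. Give the server $o_\ell=\nu_\ell-\sum_iB_{i\ell}^\top\pi_{i\ell}$ for each $\ell$.

\emph{Client $i$.} Send $m_{i\ell}=B_{i\ell}\tv_{i\ell}+\pi_{i\ell}$ for each $\ell$.

\emph{Server.} Compute $z_\ell=o_\ell+\sum_iB_{i\ell}^\top m_{i\ell}$, with entries represented in $(-P/2,P/2]$.
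\end{mdframed}

A message has $wb_0\le b$ bits, and $z_\ell\equiv\sum_iB_{i\ell}^\top B_{i\ell}\tv_{i\ell}+\nu_\ell\pmod P$.

\subsection{Privacy Analysis}

Fix the public hash functions and matrices, a coalition $T$, and neighbors $\bv,\bv'$ at $i\notin T$. Each $\tv_{i\ell}$ changes by at most $2nk_*$ in $L_1$ norm and by at most $2n\sqrt{k_*}$ in Euclidean norm.

\paragraph{Algorithm 1.}
Let $\cell(a)$ be a cell encoding $a$ under a fresh key $K$. Let $\cell_*=(p,K\{p\})$, where $p$ is uniform and independent of $K$, and $K\{p\}$ is the punctured key.

\begin{lemma}\label{lem:cell}
We have $\Pr[\cell(a)=\bot]\le\negl(\lambda)$. For every polynomial-size $\cA$,
\[
e^{-\zeta}\Pr[\cA(\cell_*)=1]-\negl(\lambda)\le\Pr[\cA(\cell(a))=1]\le e^{\zeta}\Pr[\cA(\cell_*)=1]+\negl(\lambda).
\]
\end{lemma}

\begin{proof}
Let $\mu=N/|\Gamma|\ge\lambda/\zeta^2$. By a Chernoff bound, a random function has $(1\pm\zeta/4)\mu$ preimages of $a$, except with probability $2e^{-\lambda/48}$. This property is efficiently testable, so $F_K$ has it except with negligible probability. The first claim follows.

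Let $n_a=1+|\{p'\ne p:F_K(p')=a\}|$, which can be computed from $(p,K\{p\})$. Up to a negligible term,
\[
\Pr[\cA(\cell(a))=1]=\sum_{p\in[N]}\E\Big[\mathbf 1\{F_K(p)=a\}\,\frac{\cA(p,K\{p\})}{n_a}\Big].
\]
The fraction is an efficiently computable $[0,1]$-valued function of the punctured key. We may therefore replace each indicator by $1/|\Gamma|$ at negligible cost, and the sum becomes $\E[(\mu/n_a)\cA(\cell_*)]$. Now $n_a$ differs from the number of preimages by at most $1\le\mu\zeta/4$. Hence $n_a/\mu\in[1-\zeta/2,1+\zeta/2]\subseteq[e^{-\zeta},e^\zeta]$, except with negligible probability. The exceptional event contributes negligibly because $\mu/n_a\le N$.
\end{proof}

Put $z=(\sum_j\tv_{j\ell}+\nu_\ell)_{\ell\in[r]}$. Unless a cell is $\bot$, the offsets $o_\ell$ can be computed from $z$ and the messages. Up to negligible statistical distance, the view is thus an efficient function of three independent parts: $z$, the $rk$ independent cells of client $i$, and the strings and messages of the other clients. The third part has the same law under $\bv$ and $\bv'$.

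Replace the cells of client $i$ by copies of $\cell_*$, one at a time. By Lemma~\ref{lem:cell}, this costs a factor $e^{rk\zeta}=e^{\eps/4}$ and a negligible term. Next switch $z$ from $\bv$ to $\bv'$. Its sensitivity is at most $2n\sqrt{k_*r}=\sigma/\sigma_0$, so this step costs $(\eps/2,\delta/2)$ by Fact~\ref{fact:gauss}. Finally, replace the copies of $\cell_*$ by the cells for $\bv'$. Altogether the factor is $e^\eps$, and the additive term is $e^{\eps/4}\delta/2+\negl(\lambda)\le\delta+\negl(\lambda)$.

\paragraph{Algorithm 2.}
Fix also the masks of $T$. The messages of clients outside $T$ are uniform and independent of $z=(z_\ell)_\ell$, and $o_\ell=z_\ell-\sum_jB_{j\ell}^\top m_{j\ell}$. The view is therefore the same randomized function of $z$ under $\bv$ and $\bv'$. Each column of $B_{i\ell}^\top B_{i\ell}$ has norm $\sqrt g$. Before reduction modulo $P$, the sensitivity of $z$ is thus at most $2nk_*\sqrt{rg}=\sigma/\sigma_0$. Fact~\ref{fact:gauss} and post-processing give $(\eps,\delta)$-DP.

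\subsection{Utility Analysis}

\begin{lemma}\label{lem:sketch}
Suppose the pairs $(h_\ell,z_\ell)$ are independent. Suppose also that, for every value of $h_\ell$ and every $y$, we have $|z_\ell[y]-\sum_i\tv_{i\ell}[y]|\le n\tau$ with conditional probability at least $7/8$. Then $\|\hat v-\bar v\|_\infty\le(\tau+1+8nk/D)/n$ with probability at least $1-\beta$.
\end{lemma}

\begin{proof}
Fix $x$ and $\ell$. Clipping is $1$-Lipschitz and fixes $v_{i,x}$, so
\[
\Big|\frac1n\sum_i\tv_{i\ell}[h_\ell(x)]-n\bar v_x\Big|\le1+\sum_i\sum_{x'\ne x}|v_{i,x'}|\,\mathbf 1\{h_\ell(x')=h_\ell(x)\}.
\]
The double sum has expectation at most $nk/D$, and exceeds $8nk/D$ with probability at most $1/8$. Each row therefore meets the claimed bound at $x$ with probability at least $3/4$. By Hoeffding's inequality, the median fails with probability at most $e^{-r/8}\le\beta/d$. Take a union bound over $x$.
\end{proof}

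An entry of $\nu_\ell$ has mean zero and variance at most $4\sigma^2$. For Algorithm~1, apply the lemma to $z_\ell=\sum_i\tv_{i\ell}+\nu_\ell$, where Chebyshev's inequality allows $\tau=6\sigma/n$. The error is $O(\sigma_0\sqrt{k_*r}/n)$. Adding the negligible probability of a $\bot$ proves Theorem~\ref{thm:cdp}.

For Algorithm~2, two coordinates lie in the same class with probability at most $1/w$. Hence $(B_{i\ell}^\top B_{i\ell}\tv_{i\ell})[y]$ has mean $\tv_{i\ell}[y]$ and variance at most $n^2k/w$. Before reduction modulo $P$, the entry $z_\ell[y]$ is unbiased and has variance at most $n^2(Q+4s^2g)$. It is therefore within $n\tau$ of its mean with probability at least $7/8$, for $\tau=3\sqrt Q+6s\sqrt g$. Since $Q,g\le nk$, we have $n^2+n\tau\le10n^2ks<P/2$, so the reduction changes nothing on this event. Lemma~\ref{lem:sketch} gives error
\[
O\big((\sqrt Q+(Qs^2)^{1/3}+s)/n\big).
\]
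Here $nk/b\le Q\le\tO(nk/b)$, and $s=\tO(k_*)$ for constant $\eps$. When $nk/b\ge k_*^4$, the error is $\tO(\sqrt{k/(bn)})$. This proves Theorem~\ref{thm:sdp}.

\section{Lower Bound}\label{sec:lower}

\paragraph{Notation.}
Assume $b\ge k$. For a constant $\kappa>0$, define
\begin{equation}\label{eq:const}
\gamma=2\kappa+13,\qquad \eta=\frac1{8\gamma},\qquad \beta_0=\frac\eta{16},\qquad A=2e^\gamma(4\gamma+2).
\end{equation}
Let $q$ be the power of two with $Ab/2<kq\le Ab$. When $d\ge Ab$, identify the first $kq$ coordinates with $[k]\times[q]$. Let $\cD$ be the law of $\sum_{j\in[k]}e_{(j,\xi_j)}$, where the \emph{items} $\xi_1,\dots,\xi_k$ are independent and uniform in $[q]$.

Run the setup once. Independently of it, give each client two independent inputs $X_i^0,X_i^1\sim\cD$, and let $M_i^a=\Enc_i(X_i^a,R_i)$. We drop the superscript $0$ when convenient. Write $\xi_{ij}$ for the items of $X_i$, and let $V=(R_0,M_1,\dots,M_n)$. A subscript $T$ selects the clients in $T$, and a subscript $-i$ or $-ij$ omits that index. For $i\notin T$, put
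\[
C_{T,i}=(R_0,\ M_{-i},\ X_T^0,\ X_T^1,\ M_T^1).
\]
For $1\le u\le n$, let $J_u$ be the average of $I(X_i;M_i\mid C_{T,i})$ over all pairs $(T,i)$ with $|T|=u-1$ and $i\notin T$.

\begin{theorem}[Information form of the lower bound]\label{thm:core}
Let $b\ge k$ and $d\ge Ab$. If a mechanism with $b$-bit messages is $(\alpha,\beta_0)$-accurate and has $J_u\le\kappa k$, then
\[
\alpha>\frac{\eta}{600\,n}\sqrt{\frac{uk}{Ab}} .
\]
\end{theorem}

\paragraph{Proof roadmap.}
Theorem~\ref{thm:core} carries out Steps~1 and~2 of the overview, and is proved in Appendix~\ref{app:lb}. Here we carry out Step~3, which bounds $J_u$, and derive Theorems~\ref{thm:lb} and~\ref{thm:owf}.

\subsection{Statistical Privacy}

\begin{lemma}\label{lem:info}
Suppose the mechanism is $t$-robust $(\eps,\delta)$-event-level-DP with $\delta\le1/\log q$. For $|T|\le t$ and $i\notin T$,
\[
I(\xi_{ij};\view_T\mid\xi_{-ij})\le2\eps+2e^\eps+3,
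\]
where the view is generated from $X_1,\dots,X_n$.
\end{lemma}

\begin{proof}
Fix $\xi_{-ij}$. Let $P_a$ be the law of the view when $\xi_{ij}=a$, and let $\bar P$ be the average of the $P_a$. Changing an item takes one deletion and one insertion. Hence $P_a(S)\le e^{2\eps}\bar P(S)+\delta'$ for every event $S$, where $\delta'=(1+e^\eps)\delta$. Taking $S=\{dP_a/d\bar P>2e^{2\eps}\}$ gives $P_a(S)\le2\delta'$. Since $dP_a/d\bar P\le q$, we obtain $\mathrm{KL}(P_a\|\bar P)\le\log(2e^{2\eps})+2\delta'\log q$. Average over $a$ and $\xi_{-ij}$.
\end{proof}

\begin{lemma}\label{lem:second}
If $I(X_1,\dots,X_n;V)\le\kappa_0nk$ and $u=1+\lfloor nk/(2b)\rfloor$, then $J_u\le(2\kappa_0+1)k$.
\end{lemma}

\begin{proof}
Fix $T$ of size $u-1\le n/2$, and let $G=(X_T^0,X_T^1)$. The chain rule gives $I(X_i;M_i\mid C_{T,i})\le I(X_i;V,M_T^1\mid G)$. By Fact~\ref{fact:info}(a),
\begin{align*}
\sum_{i\notin T}I(X_i;M_i\mid C_{T,i})
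&\le I(X_{[n]\setminus T};V,M_T^1\mid G)\\
&\le I(X_{[n]\setminus T};V\mid X_T)+|T|\,b\ \le\ \kappa_0nk+nk/2 .
\end{align*}
The second line uses $H(M_T^1)\le|T|b$ and the independence of $X_T^1$ from $(X_1,\dots,X_n,V)$. Divide by $n-|T|\ge n/2$ and average over $T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Let $\kappa_0=2\eps+2e^\eps+3$, and use the constants~\eqref{eq:const} for $\kappa=2\kappa_0+1$. Since $q\le d$, Lemma~\ref{lem:info} applies.

With $T=\emptyset$, that lemma and Fact~\ref{fact:info}(a) give $I(X_1,\dots,X_n;V)\le\kappa_0nk$. By Lemma~\ref{lem:second}, $J_u\le\kappa k$ for some $u\ge nk/(2b)$. Theorem~\ref{thm:core} then gives $\alpha>ck/(b\sqrt n)$, where $c=\eta/(600\sqrt{2A})$.

Now let $|T|=t$ and $i\notin T$. The pair $(M_i,C_{T,i})$ is a function of $(\view_T,X_{-i},X_T^1)$, because the coalition can encode $X_T^1$ itself. Moreover, $X_T^1$ is independent of $(X_1,\dots,X_n,\view_T)$. Thus
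\[
I(X_i;M_i\mid C_{T,i})\le I(X_i;\view_T\mid X_{-i})\le\kappa_0k,
\]
where the last step uses Fact~\ref{fact:info}(a) and Lemma~\ref{lem:info}. Hence $J_{t+1}\le\kappa k$, and Theorem~\ref{thm:core} gives the second bound.
\end{proof}

\subsection{Computational Privacy}

\begin{proof}[Proof of Theorem~\ref{thm:owf}]
Let $\kappa_0=\eps+2$, use the constants~\eqref{eq:const} for $\kappa=2\kappa_0+1$, and let $c=\eta/(600\sqrt{2A})$. Then $q$ is at most polynomial in $\lambda$, and $\delta\le1/q$. By Theorem~\ref{thm:core} and Lemma~\ref{lem:second}, the assumed accuracy forces $I(X_1,\dots,X_n;V)>\kappa_0nk$ for all large $\lambda$.

Let $\omega$ be the random bits used to sample the setup, the inputs $X_1,\dots,X_n$ and a uniform pair $(i,j)\in[n]\times[k]$. The pair can be sampled with exponentially small bias, which the slack below absorbs. Define the polynomial-time function
\[
f(\omega)=(i,\ j,\ \xi_{-ij},\ V).
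\]
By Fact~\ref{fact:info}(a), $H(\xi_{ij}\mid f(\omega))\le\log q-\kappa_0$. Suppose we guess $\xi_{ij}$ by reading it from a uniformly random preimage of $f(\omega)$. The success probability equals the expected posterior probability of the true item. By Jensen's inequality, it is at least $\exp(-H(\xi_{ij}\mid f(\omega)))\ge e^{\kappa_0}/q$.

Assume that one-way functions do not exist. By Fact~\ref{fact:il}, for infinitely many $\lambda$ a polynomial-size circuit samples such a preimage to within average statistical distance $1/q$. It guesses $\xi_{ij}$ with probability at least $(e^{\eps+2}-1)/q$.

On the other hand, fix $(i,j,\xi_{-ij})$. Let $p_a$ be the probability that the circuit guesses $a$ when the view is generated with item $(i,j)$ deleted. The input with $\xi_{ij}=a$ is an event-level neighbor of this one. On that input, CDP bounds the probability of guessing $a$ by $e^\eps p_a+\delta+\negl(\lambda)$. Since $\sum_ap_a\le1$, the success probability is at most $(e^\eps+2)/q$ for large $\lambda$. This is a contradiction, because $e^{\eps+2}-1>e^\eps+5$.
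\end{proof}

\begin{thebibliography}{99}\small
\bibitem{BS} R.~Bassily and A.~Smith. Local, private, efficient protocols for succinct histograms. STOC 2015.
\bibitem{Bonawitz} K.~Bonawitz et al. Practical secure aggregation for privacy-preserving machine learning. CCS 2017.
\bibitem{Poplar} D.~Boneh, E.~Boyle, H.~Corrigan-Gibbs, N.~Gilboa, and Y.~Ishai. Lightweight techniques for private heavy hitters. IEEE S\&P 2021.
\bibitem{BW} D.~Boneh and B.~Waters. Constrained pseudorandom functions and their applications. ASIACRYPT 2013.
\bibitem{BGIK} E.~Boyle, N.~Gilboa, Y.~Ishai, and V.~I.~Kolobov. Programmable distributed point functions. CRYPTO 2022.
\bibitem{BGI} E.~Boyle, S.~Goldwasser, and I.~Ivan. Functional signatures and pseudorandom functions. PKC 2014.
\bibitem{COCB} W.-N.~Chen, A.~\"Ozg\"ur, G.~Cormode, and A.~Bharadwaj. The communication cost of security and privacy in federated frequency estimation. AISTATS 2023. arXiv:2211.10041.
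\bibitem{DMNS} C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.
\bibitem{DR} C.~Dwork and A.~Roth. The algorithmic foundations of differential privacy. \emph{Foundations and Trends in Theoretical Computer Science}, 2014.
\bibitem{FKN} U.~Feige, J.~Kilian, and M.~Naor. A minimal model for secure computation. STOC 1994.
\bibitem{GKSS} A.~Gasc\'on, P.~Kairouz, Z.~Sun, and A.~T.~Suresh. Federated heavy hitter recovery under linear sketching. ICML 2023. arXiv:2307.13347.
\bibitem{GGKPV} B.~Ghazi, N.~Golowich, R.~Kumar, R.~Pagh, and A.~Velingker. On the power of multiple anonymous messages. EUROCRYPT 2021.
\bibitem{GI} N.~Gilboa and Y.~Ishai. Distributed point functions and their applications. EUROCRYPT 2014.
\bibitem{GGM} O.~Goldreich, S.~Goldwasser, and S.~Micali. How to construct random functions. \emph{Journal of the ACM}, 1986.
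\bibitem{HMST} I.~Haitner, N.~Mazor, J.~Silbak, and E.~Tsfadia. On the complexity of two-party differential privacy. STOC 2022.
\bibitem{HILL} J.~H{\aa}stad, R.~Impagliazzo, L.~A.~Levin, and M.~Luby. A pseudorandom generator from any one-way function. \emph{SIAM Journal on Computing}, 1999.
\bibitem{Huber} P.~J.~Huber. Robust estimation of a location parameter. \emph{Annals of Mathematical Statistics}, 1964.
\bibitem{IL} R.~Impagliazzo and M.~Luby. One-way functions are essential for complexity based cryptography. FOCS 1989.
\bibitem{KV} V.~A.~Kaimanovich and A.~M.~Vershik. Random walks on discrete groups: boundary and entropy. \emph{Annals of Probability}, 1983.
\bibitem{KPTZ} A.~Kiayias, S.~Papadopoulos, N.~Triandopoulos, and T.~Zacharias. Delegatable pseudorandom functions and applications. CCS 2013.
\bibitem{Madiman} M.~Madiman. On the entropy of sums. IEEE Information Theory Workshop 2008.
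\bibitem{MMPRTV} A.~McGregor, I.~Mironov, T.~Pitassi, O.~Reingold, K.~Talwar, and S.~Vadhan. The limits of two-party differential privacy. FOCS 2010.
\bibitem{MPRV} I.~Mironov, O.~Pandey, O.~Reingold, and S.~Vadhan. Computational differential privacy. CRYPTO 2009.
\bibitem{Pathegama} M.~Pathegama, S.~Avasarala, V.~R.~Cadambe, and J.~Ziani. Local differential privacy with correlated noise achieves central-DP optimal cost. arXiv:2605.30476, 2026.
\bibitem{SCRCS} E.~Shi, T.-H.~H.~Chan, E.~Rieffel, R.~Chow, and D.~Song. Privacy-preserving aggregation of time-series data. NDSS 2011.
\bibitem{Vithana} S.~Vithana, V.~R.~Cadambe, F.~P.~Calmon, and H.~Jeong. Correlated privacy mechanisms for differentially private distributed mean estimation. arXiv:2407.03289, 2024.
\bibitem{WZKB} J.~Wu, W.~Zhu, P.~Kairouz, and V.~Braverman. Private federated frequency estimation: adapting to the hardness of the instance. NeurIPS 2023.
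\bibitem{ZWCFS} M.~Zhou, T.~Wang, T.-H.~H.~Chan, G.~Fanti, and E.~Shi. Locally differentially private sparse vector aggregation. IEEE S\&P 2022. arXiv:2112.03449.
\end{thebibliography}

\appendix
\section*{\LARGE Appendices}

\section{Additional Preliminaries}\label{app:prelim}

\begin{fact}[Gaussian mechanism, {\cite[Theorem A.1]{DR}}]\label{fact:gauss}
Let $0<\eps\le1$, $0<\delta\le1/2$ and $\sigma_0=4\sqrt{\log(4/\delta)}/\eps$. Take two vectors at Euclidean distance at most $\sigma/\sigma_0$. Adding independent $\mathcal N(0,\sigma^2)$ noise to each coordinate makes them $(\eps/2,\delta/2)$-close. For integer vectors, the same holds with rounded noise, by post-processing.
\end{fact}

\begin{fact}[Puncturable pseudorandom functions~\cite{HILL,GGM,BW,BGI,KPTZ}]\label{fact:prf}
Assume that one-way functions exist, and let $N$ and $|\Gamma|$ be powers of two that are at most polynomial in $\lambda$. There is a pseudorandom family $F_K:[N]\to\Gamma$ with efficiently computable punctured keys $K\{p\}$ of length $O(\lambda\log N)$. From $(p,K\{p\})$ one can efficiently evaluate $F_K$ at every $p'\ne p$. For every $p$, the pair $(K\{p\},F_K(p))$ is computationally indistinguishable from $K\{p\}$ together with an independent uniform element of $\Gamma$.
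\end{fact}

\begin{fact}[Impagliazzo and Luby~\cite{IL}]\label{fact:il}
Suppose that one-way functions do not exist. Let $f$ be computable in polynomial time on a uniform string $\omega$ of length polynomial in $\lambda$, and let $p$ be a polynomial. Then there is a randomized polynomial-size $\Inv$ such that, for infinitely many $\lambda$, the pairs $(\omega,f(\omega))$ and $(\Inv(f(\omega)),f(\omega))$ have statistical distance at most $1/p(\lambda)$.
\end{fact}

\begin{fact}\label{fact:info}
Let $G$ and $W$ be random variables.
\begin{enumerate}
\item[(a)] If $Y_1,\dots,Y_m$ are independent given $G$, then
\[
\sum_lI(Y_l;W\mid G)\le I(Y_1,\dots,Y_m;W\mid G)\le\sum_lI(Y_l;W\mid G,Y_{-l}).
\]
\item[(b)] If $E$ is a bit, then $I(Y;W\mid G)$ and $I(Y;W\mid G,E)$ differ by at most $\log2$.
\item[(c)] If $Z$ is a standard Gaussian vector independent of $(Y,F,G)$, then
\[
I(Y;F+\sqrt\eta\,Z\mid G)\le\E\|F\|^2/(2\eta).
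\]
\end{enumerate}
\end{fact}

\begin{proof}
For (a), expand the middle term by the chain rule. Conditioning on further variables that are independent of $Y_l$ can only increase its information with $W$. For (b), both quantities lie between $I(Y;W,E\mid G)-\log2$ and $I(Y;W,E\mid G)$. For (c), the left side is at most $\E\,\mathrm{KL}(\mathcal N(F,\eta I)\,\|\,\mathcal N(0,\eta I))$, which equals the right side.
\end{proof}

\section{Detailed Lower Bound Proof}\label{app:lb}

We prove Theorem~\ref{thm:core}, using the constants in~\eqref{eq:const}.

\paragraph{A lower bound for one client.}
The first lemma concerns a private message from which one can approximately compute the input plus an offset. It says that such a message is, up to a constant factor, as long as the dimension.

\begin{lemma}\label{lem:one}
Let $q$ be any positive integer, and define $\cD$ accordingly. Let $X\sim\cD$, $X'\sim\cD$ and the pair $(C,R)$ be mutually independent. Let $M=\Enc(X,R)$ and $M'=\Enc(X',R)$ lie in $\{0,1\}^b$. For a function $\varphi$ with values in $\R^{kq}$, put
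\[
\Delta=(\varphi(C,M')-X')-(\varphi(C,M)-X).
\]
If $I(X;M\mid C)\le\kappa k$ and $\Pr[\|\Delta\|^2>\eta k]\le\eta$, then $kq\le e^\gamma(b+(4\gamma+1)k)$.
\end{lemma}

\begin{proof}
Let $\psi=\varphi(C,M')-X'$, and note that $X$ is independent of $(C,\psi)$. Let $Z$ be a standard Gaussian vector independent of everything else, and put
\[
W=\psi+X+\sqrt\eta\,Z=\varphi(C,M)+\Delta+\sqrt\eta\,Z .
\]

\emph{The offset hides one input.} Let $E$ be the indicator of $\|\Delta\|^2>\eta k$, and let $p_a=\Pr[E=a]$. Conditioned on either value of $E$, the vector $Z$ remains standard Gaussian and independent of the other variables. Since $W$ is a function of $(C,M,\Delta+\sqrt\eta Z)$, the chain rule and Fact~\ref{fact:info}(c) give
\[
I(X;W\mid C,E=0)\le I(X;M\mid C,E=0)+k/2 .
\]
Since $W$ is also a function of $(\psi,X+\sqrt\eta Z)$, and $\|X\|^2=k$, they likewise give
\[
I(X;W\mid C,E=1)\le I(X;\psi\mid C,E=1)+k/(2\eta).
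\]
By Fact~\ref{fact:info}(b),
\[
p_0\,I(X;M\mid C,E=0)\le\kappa k+\log2,\qquad p_1\,I(X;\psi\mid C,E=1)\le\log2 .
\]
Combining these bounds with $p_1\le\eta$ and one more use of Fact~\ref{fact:info}(b), we get
\begin{equation}\label{eq:one}
I(X;W\mid C)\le\kappa k+k+3\log2\le(\kappa+4)k .
\end{equation}

\emph{The offset carries little information.} The vector $\psi+\sqrt\eta Z$ is a function of $(C,M',-X'+\sqrt\eta Z)$. Therefore
\begin{equation}\label{eq:offset}
I(\psi;\psi+\sqrt\eta\,Z\mid C)\le H(M')+k/(2\eta)\le b+4\gamma k .
\end{equation}

\emph{The offset hides many inputs.} Let $m=\lfloor e^{-\gamma}q\rfloor$. The conclusion is immediate if $m=0$. Otherwise, take fresh independent $Y_1,\dots,Y_m\sim\cD$, and write
\[
Y=(Y_1,\dots,Y_m),\qquad S=\textstyle\sum_lY_l,\qquad W_m=\psi+S+\sqrt\eta\,Z .
\]
Given $Y_1,\dots,Y_{l-1}$, observing $W_m$ is equivalent to observing $\psi+Y_l+\sqrt\eta Z$ plus the independent vector $\sum_{l'>l}Y_{l'}$. By data processing and~\eqref{eq:one},
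\[
I(Y_l;W_m\mid C,Y_1,\dots,Y_{l-1})\le I(X;W\mid C)\le(\kappa+4)k .
\]
Since $(Y,Z)$ is independent of $(C,\psi)$, the chain rule and~\eqref{eq:offset} now yield
\begin{align}
I(Y;S+\sqrt\eta\,Z)&=I(Y;W_m\mid C,\psi)\le I(Y,\psi;W_m\mid C)\notag\\
&=I(Y;W_m\mid C)+I(\psi;\psi+\sqrt\eta\,Z\mid C)\notag\\
&\le(\kappa+4)mk+b+4\gamma k .\label{eq:upper}
\end{align}

\emph{Without the offset, the inputs are visible.} Let $\xi$ be the $j$-th item of $Y_l$. Consider the event that coordinate $(j,\xi)$ of $S+\sqrt\eta Z$ exceeds $1/2$. Its probability is at least $1/2$, because $S_{(j,\xi)}\ge1$. If $\xi$ is replaced by an independent uniform item, the probability is at most
\[
m/q+e^{-1/(8\eta)}\le2e^{-\gamma}.
\]
The KL divergence between bits with means $p$ and $p'$ is at least $p\log(1/p')-\log2$. By data processing,
\[
I(\xi;S+\sqrt\eta\,Z)\ge\tfrac12(\gamma-\log2)-\log2\ge\kappa+5 .
\]
The $mk$ items are independent, so Fact~\ref{fact:info}(a) gives $I(Y;S+\sqrt\eta Z)\ge(\kappa+5)mk$. Comparison with~\eqref{eq:upper} shows that $mk\le b+4\gamma k$. The lemma follows from $e^{-\gamma}q\le m+1$.
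\end{proof}

\paragraph{A robust average on the hypercube.}
Fix $\rho>0$, and let $f_\rho(y)=\sqrt{\rho^2+\|y\|^2}$. The \emph{center} $\cen(y_h:h\in H)$ of a finite family of vectors is the minimizer of
\[
\Phi_H(\theta)=\frac1{|H|}\sum_{h\in H}f_\rho(\theta-y_h).
\]
This function is strictly convex and tends to infinity, so the minimizer exists and is unique. Translating all the $y_h$ by a vector translates the center by the same vector.

\begin{lemma}\label{lem:center}
Suppose that at least a $7/8$ fraction of the vectors $y_h$, $h\in\{0,1\}^u$, have norm at most $\rho$. Let $\theta_{i,a}=\cen(y_h:h_i=a)$. Then
\[
\sum_{i=1}^u\|\theta_{i,1}-\theta_{i,0}\|^2\le(400\rho)^2 .
\]
\end{lemma}

\begin{proof}
Let $H$ be the whole cube or one of the half-cubes $\{h:h_i=a\}$. At least $3/4$ of its vectors have norm at most $\rho$. For such a vector $y$, we have $f_\rho(\theta-y)-f_\rho(-y)\ge\|\theta\|-2.5\rho$. For any other vector this difference is at least $-\|\theta\|$, because $f_\rho$ is $1$-Lipschitz. If $\|\theta\|>4\rho$, it follows that
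\[
\Phi_H(\theta)-\Phi_H(0)\ge\tfrac34(\|\theta\|-2.5\rho)-\tfrac14\|\theta\|>0 .
\]
All these centers therefore lie in the ball of radius $4\rho$ about the origin.

The Hessian of $f_\rho$ at $y$ is at least $\rho^2f_\rho(y)^{-3}$ times the identity. On that ball, $\Phi_H$ is thus strongly convex with parameter
\[
\tfrac34\,\rho^2(26\rho^2)^{-3/2}\ge\frac1{200\rho}.
\]

Let $\theta$ be the center of the whole cube, and put $\chi(h)=\nabla f_\rho(\theta-y_h)$. Then $\|\chi(h)\|\le1$ and $\E_h\chi(h)=0$. With $\hat\chi_i=\E_h[(-1)^{h_i}\chi(h)]$, the gradient at $\theta$ of the objective of the half-cube $\{h:h_i=a\}$ equals $(-1)^a\hat\chi_i$. Strong convexity gives $\|\theta_{i,a}-\theta\|\le200\rho\|\hat\chi_i\|$. Finally, $\sum_i\|\hat\chi_i\|^2\le1$ by Bessel's inequality.
\end{proof}

\paragraph{Finalizing the proof of Theorem~\ref{thm:core}.}
Let $\mathsf{Sum}(R_0,m_1,\dots,m_n)$ be $n$ times the server's estimate on messages $m_1,\dots,m_n$, restricted to $[k]\times[q]$. Define
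\[
\err=\mathsf{Sum}(V)-\sum_jX_j,\qquad \rho=\frac{\eta\sqrt{uk}}{600}.
\]
Suppose, for a contradiction, that $\alpha\le\rho/(n\sqrt{Ab})$. Since $kq\le Ab$, accuracy implies $\Pr[\|\err\|>\rho]\le\beta_0$.

Choose a uniformly random set $U\subseteq[n]$ of size $u$ and a uniformly random $i\in U$, independently of everything else. Let $T=U\setminus\{i\}$. For $h\in\{0,1\}^U$, extended by zeros to $[n]$, put
\[
y_h=\mathsf{Sum}(R_0,M_1^{h_1},\dots,M_n^{h_n})-\sum_jX_j^{h_j}.
\]
Each $y_h$ has the law of $\err$. By Markov's inequality, the hypothesis of Lemma~\ref{lem:center} fails with probability at most $8\beta_0=\eta/2$. When it holds, the fraction of $i\in U$ with $\|\theta_{i,1}-\theta_{i,0}\|^2>\eta k$ is at most $(400\rho)^2/(u\eta k)\le\eta/2$. Hence
\begin{equation}\label{eq:close}
\Pr\big[\|\theta_{i,1}-\theta_{i,0}\|^2>\eta k\big]\le\eta .
\end{equation}

We apply Lemma~\ref{lem:one} with
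\[
C=(T,i,C_{T,i}),\qquad R=(i,R_i),\qquad X=X_i^0,\qquad X'=X_i^1,
\]
and with client $i$'s encoder. The required independence holds because, for each fixed $(T,i)$, neither $C_{T,i}$ nor $R_i$ depends on the inputs of client $i$. Also, $I(X;M\mid C)=J_u\le\kappa k$. Define
\[
\varphi(C,m)=\cen\Big(\mathsf{Sum}(R_0,M_1^{h_1},\dots,m,\dots,M_n^{h_n})-\sum_{j\in T}X_j^{h_j}\ :\ h\in\{0,1\}^T\Big),
\]
where $m$ is in position $i$ and $h$ is again extended by zeros. Everything on the right other than $m$ is determined by $C$. Since the center commutes with translations,
\[
\varphi(C,M_i^a)=\theta_{i,a}+X_i^a+\sum_{j\notin U}X_j\qquad(a=0,1).
\]
Thus $\Delta=\theta_{i,1}-\theta_{i,0}$, and~\eqref{eq:close} is the remaining hypothesis of Lemma~\ref{lem:one}. Using $b\ge k$, the lemma gives
\[
kq\le e^\gamma(4\gamma+2)\,b=Ab/2 .
\]
This contradicts the choice of $q$ and proves Theorem~\ref{thm:core}. \qed

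\end{document}
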